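\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,tikz}
\usepackage[hidelinks]{hyperref}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Wcal}{\mathcal W}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt,leftmargin=2em}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\title{Universal Key Relay:\\The Exact Group-Key Region When Any\\Nonseparating Edge Set May Be Exposed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a key relay network, neighboring nodes share independent uniform keys and combine them by public discussion. A passive eavesdropper learns the keys on a fixed but unknown set of edges. For two terminals, a known flow protocol is universal: its one-symbol key stays secret whenever the unexposed edges connect the terminals. We ask what universality costs for group keys. We answer exactly for every connected graph, finite field, collection of groups, and assignment of link-key lengths. Key lengths $\ell_j$ are feasible if and only if, in every block of the graph, $\sum_j(r_j-1)\ell_j$ is at most the length of the shortest link key, where $r_j$ counts the vertices at which group $j$ attaches to the block. Linear causal secure network coding attains this whole region without public discussion. In particular, a 2-connected graph with unit-rate links and $r$ terminals has universal capacity $1/(r-1)$, however dense it is. On growing complete graphs, this remains the limiting capacity when secrecy is required only if a fixed number of edge-disjoint unexposed paths join each pair of terminals. We also show that, with unit-rate links, one unknown exposed edge lowers the capacity by exactly one, for every connected graph and terminal set. The converses allow nonlinear interactive discussion and follow from a single entropy inequality.
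\end{abstract}
\begin{IEEEkeywords}
Key relay, group keys, pairwise independent networks, secret-key capacity, secure network coding.
\end{IEEEkeywords}

\section{Introduction}
A quantum key distribution network supplies secret keys only to neighboring nodes. A \emph{key relay protocol} (KRP) uses public discussion to turn these link keys into keys for distant terminals. Some link keys may have leaked, and the users do not know which. If the exposed edges separate the terminals, no protocol can help. The strongest possible guarantee is therefore secrecy in every other case. We call a protocol with this guarantee \emph{universal}. Its designer needs no list of likely attacks.

For example, let the edges of a triangle $abc$ supply independent uniform symbols $R_{ab},R_{ac},R_{bc}$ of a finite field $F$. If $c$ announces $P=R_{ac}-R_{bc}$, then $a$ and $b$ share
\[
 S=R_{ab}+R_{ac}=R_{ab}+R_{bc}+P.
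\]
This key is secret as long as one of the two paths from $a$ to $b$ is unexposed, so the protocol is universal for $\{a,b\}$. Now suppose that $c$ also needs the key. If one known edge is exposed, the other two edges give all three nodes a common symbol. If the exposed edge is unknown, the obvious remedy is to run the two-terminal protocol twice, which halves the rate. It is natural to hope that coding, interaction, or a denser network would avoid this loss.

Our starting point is the comparison of KRP with secure network coding (SNC) by Ando, Chen, Kato, Tsurumaru, Zhang, and Zvada~\cite{Ando}. Their two-terminal equivalence rests on a flow code that does not depend on the wiretap family. Thus, for two terminals and one symbol, universality is free on every connected graph. For more terminals, they separate KRP from linear SNC using a particular wiretap family. We ask what becomes of the universal guarantee: \emph{which group keys can a given network generate universally, and does public discussion help to generate them?}

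We determine the feasible key lengths exactly. The answer depends only on the blocks of the graph, the vertices at which the groups attach to them, and the shortest link key in each block. Repeating the two-terminal code block by block is optimal, and public discussion gives no advantage. The main task is the converse. In the triangle, each single exposed edge permits rate one, so no argument that treats the wiretap sets separately can prove the bound $1/2$. We give an inequality that treats them together.

\subsection{Connections to Key Agreement and Secure Network Coding}
Two-terminal schemes that are secret whenever an unexposed path exists go back to Jain~\cite{Jain} and to the $st$-flow protocol of Mizuki, Nakayama, and Sone~\cite{Mizuki}. We use the version over an arbitrary finite field in~\cite{Ando}. Hitron, Parter, and Yogev~\cite{HPY} use Jain's scheme to build secure broadcast with few rounds in highly connected graphs. Our use of the word ``universal'' differs from that of~\cite{SK}, where it means independence of the underlying network code.

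Without edge leakage, our model is the noiseless pairwise independent network. Its capacity is given by the linear program of Csisz\'ar and Narayan~\cite{CN04} and is attained with perfect secrecy~\cite{PIN,PerfectPIN}. Chan~\cite{Chan} identified it with the multicast capacity of the undirected network. One known wiretap set reduces to this case by deleting its edges. Other single, known wiretappers are studied in~\cite{PS,VCKZ}.

For SNC, Cai and Yeung~\cite{CaiYeung} showed that sacrificing $k$ units of multicast rate suffices against any $k$ unit edges. Matching converses are difficult when relays have private randomness. In directed networks, the cut-set bound can fail for restricted wiretap sets~\cite{CHK}, and finding the capacity with one unknown tapped edge is at least as hard as the multiple-unicast problem~\cite{HHLK}. In contrast, the undirected one-edge problem will turn out to have a closed answer. Kato, Fujiwara, and Tsurumaru~\cite{KFT} showed that KRP can outperform SNC when several pairs request keys. That advantage disappears under universal secrecy.

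Our converse uses two established ideas: fractional partitions of the users~\cite{CN04,CN08}, and potentials that public messages cannot increase~\cite{GA}. The new ingredient is a random wiretap set that is coupled to the fractional partition differently for each speaker.

\subsection{Contributions and Organization}
Throughout, the graph is connected, the eavesdropper is passive, and its edge set is fixed for the whole execution. Our results are as follows.
\begin{enumerate}
\item We prove an entropy inequality for arbitrary KRP that combines several wiretap sets (Theorem~\ref{thm:bound}).
\item We characterize all key lengths achievable universally, for any groups and link-key lengths, and attain them by linear SNC over the prescribed field (Theorem~\ref{thm:universal}). With one symbol per edge, a universal one-symbol key exists exactly when the terminals attach to every block at no more than two vertices (Corollary~\ref{cor:oneshot}).
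\item Suppose secrecy is required only when $\lambda$ edge-disjoint unexposed paths join every two of $r$ terminals. For fixed $r$ and $\lambda$, the capacity of the complete graph $K_N$ with unit-rate links still tends to $1/(r-1)$ as $N\to\infty$ (Theorem~\ref{thm:lambda}).
\item With unit-rate links, one unknown exposed edge lowers the capacity by exactly one, and linear SNC approaches the resulting rate. If every vertex is a terminal and every edge has one symbol, an $\ell$-symbol key exists exactly when there are $\ell+1$ edge-disjoint spanning trees (Theorem~\ref{thm:single}).
\end{enumerate}
The codes in these results are assembled from known constructions; what is new is their optimality. Section~\ref{sec:model} gives the model and Section~\ref{sec:bound} the inequality. Sections~\ref{sec:universal}, \ref{sec:lambda}, and~\ref{sec:single} prove the three applications. Appendix~\ref{app:sub} proves a substitution lemma, and Appendix~\ref{app:code} constructs the code for one exposed edge.

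\section{Protocols and Universal Secrecy}
\label{sec:model}
We use the models of~\cite{Ando}, extended to several symbols per edge and several keys. Fix a finite field $F$. Entropies are taken to base $|F|$.

\subsection{Key Relay}
Let $G=(V,E)$ be a finite connected loopless multigraph. Each edge has an integer \emph{width} $c_e\ge1$. Write $E(v)$ for the edges incident to $v$, and $E[W]$ for the edges with both endpoints in $W\subseteq V$. The \emph{groups} $U_1,\dots,U_g\subseteq V$ have at least two vertices each and may overlap.

\begin{definition}[KRP]
The endpoints of $e$ share a uniform $R_e\in F^{c_e}$, and each vertex $v$ has a finite private random variable $K_v$. All these variables are independent. Put $X_v=(R_{E(v)},K_v)$. Following a fixed finite speaker sequence, each speaker $v$ announces an arbitrary function of $X_v$ and the earlier announcements. The transcript is denoted by $P$. The protocol has \emph{key lengths} $\ell_1,\dots,\ell_g$ if there are independent uniform keys $S_j\in F^{\ell_j}$ such that $S_j$ is a function of $(X_u,P)$ for every $u\in U_j$.
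\end{definition}

An eavesdropper with wiretap set $A\subseteq E$ observes $(P,R_A)$. Let $\Gamma(A)$ be the set of indices $j$ for which $U_j$ lies in one component of $G-A$, and let $\overline\Gamma(A)$ be its complement.

\begin{definition}[Universal KRP]
A KRP is \emph{universal} if
\begin{equation}
 I\bigl(S_{\Gamma(A)};P,R_A,S_{\overline\Gamma(A)}\bigr)=0
 \qquad\text{for every }A\subseteq E.
 \label{eq:universal}
\end{equation}
\end{definition}

For one group $U$, whose members we call \emph{terminals}, we also consider other wiretap families $\Acal\subseteq2^E$. A KRP is \emph{admissible} for $\Acal$ if $I(S;P,R_A)=0$ for all $A\in\Acal$. The \emph{capacity} $C(G,U,\Acal)$ is the supremum of $\ell/n$ over admissible protocols with key length $\ell$ and all widths equal to $n$. This is what we mean by unit-rate links. We use the families
\begin{align*}
 \Acal_1&=\{A:|A|\le1\},\\
 \Ucal_\lambda&=\{A:\text{every two terminals are joined by $\lambda$ edge-disjoint paths in }G-A\}.
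\end{align*}
For one group, universality is admissibility for $\Ucal_1$.

\subsection{Secure Network Coding and Two Known Constructions}
In SNC, a source $s_j\in U_j$ holds a message $M_j\in F^{\ell_j}$. The messages are independent and uniform. There are no link keys and no public discussion. Edge $e$ carries at most $c_e$ symbols, counting both directions, on a fixed schedule. Each symbol is a function of the sender's messages, its independent private randomness, and the symbols it has already received. Every other member of $U_j$ decodes $M_j$ from its received symbols. The eavesdropper observes the symbols $Y_A$ carried by $A$. Secrecy is defined as above, with $M_j$ in place of $S_j$ and $Y_A$ in place of $(P,R_A)$.

This is model D1 of~\cite{Ando}, with an edge of width $c$ viewed as $c$ parallel edges that are tapped together. A single-source code is in the smaller model D0 if its transmissions form an acyclic directed graph and the source uses no received values. A code is \emph{linear} if all its maps are $F$-linear.

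\begin{lemma}[Flow code {\cite[Sec.~V]{Ando}}]
\label{lem:flow}
Let $x\ne y$ be vertices of a connected multigraph $L$. There is a linear D0 code that delivers one symbol from $x$ to $y$, sends at most one symbol on each edge, and sends nothing into $x$. Whenever $L-A$ connects $x$ to $y$, the distribution of $Y_A$ does not depend on the delivered symbol.
\end{lemma}

\begin{lemma}[One-time-pad simulation \cite{KFT,Ando}]
\label{lem:otp}
A universal or admissible SNC yields a KRP with the same property, widths, and key lengths.
\end{lemma}
\begin{proof}
We recall the argument to cover several groups. The sources draw their messages privately, and these become the keys. Pad each $Y_e$ with zeros to length $c_e$. The senders announce the coordinates of $P=Y_E+R_E$ in the order of the schedule, and the recipients subtract the pads. Then $P$ is independent of the messages and $Y_E$ taken together, while $(P,R_A)$ and $(P,Y_A)$ determine each other. Every secrecy condition is therefore preserved.
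\end{proof}

\section{A Converse From Local Couplings}
\label{sec:bound}
For a subgraph $J$ of $G$, not necessarily induced, let
\[
 O_J=\bigl(R_{E\setminus E(J)},\,K_{V\setminus V(J)}\bigr)
\]
collect the initial variables outside $J$. If $v\notin V(J)$, then $O_J$ determines $X_v$. If $A\cap E(J)=\varnothing$, then $O_J$ determines $R_A$.

\begin{definition}[Local cover]
A \emph{local cover} of $G$ consists of a probability distribution $\mu$ on wiretap sets and nonnegative weights $\nu$ on subgraphs such that, for every vertex $v$:
\begin{enumerate}[label=(\roman*)]
\item the weights of the subgraphs containing $v$ form a probability distribution $\nu_v$;
\item there is a coupling of $A\sim\mu$ and $J\sim\nu_v$ under which $A\cap E(J)=\varnothing$ always.
\end{enumerate}
The sets and subgraphs \emph{of the cover} are those with positive weight. The cover \emph{separates} $U$ if none of its subgraphs contains all of $U$. The \emph{deficit} of an edge is
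\[
 \gamma_e=\sum_{A\not\ni e}\mu(A)-\sum_{J:\,e\in E(J)}\nu(J).
\]
\end{definition}
When we list a set or subgraph more than once, its weights are added. The coupling at an endpoint of $e$ shows that $\gamma_e\ge0$. Couplings at different vertices need not be consistent with one another, and this freedom is the source of the new bounds.

\begin{theorem}[Local-coupling bound]
\label{thm:bound}
For every local cover, every KRP, and every function $S$ of the initial variables,
\begin{equation}
 \sum_A\mu(A)H(S\mid P,R_A)-\sum_J\nu(J)H(S\mid P,O_J)\le\sum_{e\in E}c_e\gamma_e.
 \label{eq:bound}
\end{equation}
In particular, if the cover separates $U$ and its wiretap sets belong to $\Acal$, then every KRP admissible for $\Acal$ has $\ell\le\sum_ec_e\gamma_e$.
\end{theorem}
\begin{proof}
Let $X=(R_E,K_V)$. For a function $\Pi$ of $X$, define
\[
 \Phi(\Pi)=\sum_A\mu(A)H(X\mid\Pi,R_A)-\sum_J\nu(J)H(X\mid\Pi,O_J).
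\]
When $\Pi$ is constant, each $H(K_v)$ occurs with total weight one in both sums, by (i). Independence therefore gives $\Phi(\varnothing)=\sum_ec_e\gamma_e$. For any further function $Q$ of $X$, the chain rule gives
\begin{equation}
 \Phi(\Pi)-\Phi(\Pi,Q)=\sum_A\mu(A)H(Q\mid\Pi,R_A)-\sum_J\nu(J)H(Q\mid\Pi,O_J).
 \label{eq:step}
\end{equation}

Suppose that $Q$ is a function of $(X_v,\Pi)$. The terms with $v\notin V(J)$ vanish. The right side of \eqref{eq:step} is then the expectation of
\[
 H(Q\mid\Pi,R_A)-H(Q\mid\Pi,O_J)
\]
under the coupling at $v$. This is nonnegative because $O_J$ determines $R_A$ for every coupled pair. Hence $\Phi(\Pi,Q)\le\Phi(\Pi)$.

Applying this to each announcement gives $\Phi(P)\le\Phi(\varnothing)$. Starting from $(P,S)$ and appending the variables $X_v$ one at a time gives $\Phi(P,S)\ge\Phi(X)=0$. By \eqref{eq:step}, the left side of \eqref{eq:bound} equals $\Phi(P)-\Phi(P,S)$, which proves the inequality.

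Under the additional assumptions, $H(S\mid P,R_A)=\ell$ for each set of the cover. Each subgraph $J$ of the cover omits a terminal, so $H(S\mid P,O_J)=0$.
\end{proof}

If $\mu$ is concentrated on one set $A$, the best resulting bound is the fractional-partition bound of~\cite{CN04} for $G-A$.

We state all results for exact agreement and perfect secrecy, but the bounds on rates do not depend on this choice. If each key is recovered with error probability at most $\varepsilon$, Fano's inequality adds at most $\sum_j(1+\varepsilon\ell_j)$ to our estimates of $H(S\mid P,O_J)$. Our covers do not change when the widths are multiplied by $n$. The same rate bounds thus hold with vanishing error and $o(n)$ leakage.

\section{Universal Group Keys: Exact Region and Equivalence With Linear SNC}
\label{sec:universal}
A \emph{block} of $G$ is a maximal connected subgraph that has no cut vertex of its own. The blocks partition $E$. For a block $B$, every component of $G-E(B)$ contains exactly one vertex of $B$. Let $\pi_B(u)$ be this vertex for the component containing $u$. We say that $u$ \emph{attaches} to $B$ at $\pi_B(u)$, and put
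\[
 r_B(U)=|\{\pi_B(u):u\in U\}|.
\]

\begin{theorem}[Universal region]
\label{thm:universal}
Fix $G$, $F$, the widths, the groups, and any sources $s_j\in U_j$. For nonnegative integers $\ell_1,\dots,\ell_g$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item There is a KRP with these key lengths and $I(S_1,\dots,S_g;P,R_A)=0$ whenever $G-A$ is connected.
\item There is a universal KRP with these key lengths.
\item There is a universal linear D1 SNC with these message lengths.
\item Every block $B$ satisfies
\begin{equation}
 \sum_{j=1}^g\bigl(r_B(U_j)-1\bigr)\ell_j\le\min_{e\in E(B)}c_e.
 \label{eq:region}
\end{equation}
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:otp} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is a special case of \eqref{eq:universal}. We prove (i)$\Rightarrow$(iv) and (iv)$\Rightarrow$(iii).

\subsection{Necessity: One Edge Pays for the Whole Block}
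\label{subsec:block}
Fix a block $B$ with $b\ge2$ vertices and any edge $e_0$ of $B$. By the $st$-numbering theorem~\cite{LEC}, its vertices have an order $v_1,\dots,v_b$ in which $e_0$ joins $v_1$ to $v_b$ and every other vertex has both an earlier and a later neighbor. For $b=2$ this is trivial. Such orders are used in~\cite{Mizuki} to construct a protocol; here one selects the wiretap sets.

Put $V_i=\pi_B^{-1}(v_i)$, and write $V_{\le i}$, $V_{<i}$, and $V_{>i}$ for the corresponding unions. For $1\le i<b$, let $A_i$ consist of all edges between $V_{\le i}$ and $V_{>i}$ except $e_0$. Each $V_i$ induces a connected graph. By the neighbor property, so do $V_{\le i}$ and $V_{>i}$. The edge $e_0$ joins these two sets, so $G-A_i$ is connected.

For $1\le i\le b$, let $J_i$ have vertex set $V\setminus V_i$. Its edges are those of $E[V_{<i}]\cup E[V_{>i}]$, together with $e_0$ when $1<i<b$.

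\begin{lemma}[Block cover]
\label{lem:block}
Giving weight $1/(b-1)$ to each $A_i$ and each $J_i$ defines a local cover. The deficit of $e_0$ is $1/(b-1)$, and all other deficits are zero.
\end{lemma}
\begin{proof}
A vertex in $V_k$ belongs to exactly the $b-1$ subgraphs $J_i$ with $i\ne k$. Pair $J_i$ with $A_i$ if $i<k$, and with $A_{i-1}$ if $i>k$. Each wiretap set is used once, and no subgraph contains an edge of its partner. This is the required coupling.

Let $e\ne e_0$ have endpoints in $V_a$ and $V_{a'}$, where $a\le a'$. It lies outside $b-1-(a'-a)$ of the sets $A_i$. It lies in $J_i$ exactly when $i<a$ or $i>a'$, which also gives $b-1-(a'-a)$ indices. Thus $\gamma_e=0$. For $e_0$, the two counts are $b-1$ and $b-2$.
\end{proof}

Assume (i), and apply \eqref{eq:bound} to $S=(S_1,\dots,S_g)$. After multiplication by $b-1$,
\[
 \sum_{i=1}^{b-1}H(S\mid P,R_{A_i})-\sum_{i=1}^bH(S\mid P,O_{J_i})\le c_{e_0}.
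\]
The first sum is $(b-1)\sum_j\ell_j$. The pair $(P,O_{J_i})$ determines $S_j$ whenever $U_j$ meets $V_i$. Group $U_j$ misses exactly $b-r_B(U_j)$ of the sets $V_i$, so the second sum is at most $\sum_j(b-r_B(U_j))\ell_j$. Therefore $\sum_j(r_B(U_j)-1)\ell_j\le c_{e_0}$. Since $e_0$ was arbitrary, (iv) follows.

\subsection{Sufficiency: Flow Codes Block by Block}
Assume (iv). For each group $j$, process the blocks $B$ in nondecreasing order of the distance from $s_j$ to $x=\pi_B(s_j)$. For every $y\in\pi_B(U_j)\setminus\{x\}$, send the $\ell_j$ symbols of $M_j$ from $x$ to $y$ by running the flow code in $B$ once per symbol. Every run uses fresh randomness. The number of runs in $B$ is the left side of \eqref{eq:region}, so no width is exceeded.

To check that the senders know the message, take $u\in U_j$ and a shortest path from $s_j$ to $u$. It passes through exactly the blocks with $\pi_B(s_j)\ne\pi_B(u)$, entering each at $\pi_B(s_j)$ and leaving at $\pi_B(u)$. These blocks are processed in the order of the path, and the exit of one is the entry of the next. By induction, each entry vertex has $M_j$ when it is needed, and $u$ decodes $M_j$ in the last block.

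Now fix $A$ and $j\in\Gamma(A)$. For each $u\in U_j$, there is a path from $s_j$ to $u$ in $G-A$. Its edges in a block $B$ connect $\pi_B(s_j)$ to $\pi_B(u)$ in $B-A$. By Lemma~\ref{lem:flow}, the tapped symbols in each run for group $j$ have a distribution that does not depend on $M_j$. Conditional on all messages, the runs are independent. Hence the conditional distribution of $Y_A$ depends only on the messages indexed by $\overline\Gamma(A)$. This gives (iii) and completes Theorem~\ref{thm:universal}.\hfill$\square$

\subsection{One Group and the Binary st-Flow Results}
\begin{corollary}
\label{cor:oneshot}
For one group $U$, let $\beta=\max_Br_B(U)$. Then
\[
 C(G,U,\Ucal_1)=\frac1{\beta-1}.
\]
If $G$ is 2-connected, this is $1/(|U|-1)$. When all widths are one, a universal one-symbol KRP exists if and only if $\beta=2$. In that case a universal linear D0 code exists for every choice of source.
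\end{corollary}
\begin{proof}
We have $\beta\ge2$, and $\beta=|U|$ if $G$ is a single block. For width $n$, \eqref{eq:region} says $(\beta-1)\ell\le n$. If $\beta=2$ and $\ell=1$, the code above makes at most one run in each block. Each run is acyclic and every cycle lies in one block, so the whole code is acyclic. Nothing is sent into the source.
\end{proof}

In~\cite{Mizuki}, the wiretap set is random and the objective is the average of $H(S\mid P,R_A)$. A set that separates two terminals reveals the key~\cite{Mizuki,Ando}. The average is thus at most $\ell$ times the probability that $U$ stays connected. If every wiretap set has positive probability, equality holds exactly for universal protocols. The $st$-flow protocol attains equality for two terminals. With one symbol per edge and a one-symbol key, Corollary~\ref{cor:oneshot} identifies all terminal sets for which equality can be attained.

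\section{More Surviving Paths: The Same Limit on Complete Graphs}
\label{sec:lambda}
The wiretap sets in Section~\ref{subsec:block} leave only one edge across a cut. One might expect a much higher rate once such sets are excluded. For two terminals, for instance, every known member of $\Ucal_\lambda$ permits rate $\lambda$. On large complete graphs, almost none of this gain is available when the set is unknown.

\begin{theorem}
\label{thm:lambda}
Fix $r\ge2$ and $\lambda\ge2$, and put $d=\lceil\log_2\lambda\rceil$. Let $U$ consist of $r$ vertices of $K_N$. As $N\to\infty$,
\[
 \frac1{r-1}\le C(K_N,U,\Ucal_\lambda)\le\frac1{r-1}+O\bigl(N^{-1/d}\bigr),
\]
where the constant depends only on $r$ and $\lambda$.
\end{theorem}

The lower bound follows from Corollary~\ref{cor:oneshot} and $\Ucal_\lambda\subseteq\Ucal_1$. For the upper bound, we construct a graph that doubles the surviving connectivity while hardly increasing the total deficit, and then iterate it.

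\subsection{The Wheel}
Let $m\ge2$. Take a cycle $t,w_1,\dots,w_m$, called the \emph{rim}. Join a further vertex $s$ to each $w_i$ by a bundle of parallel \emph{spokes}. Define a cover as follows.
\begin{itemize}
\item For $1\le i\le m$, the set $D_i$ of all spokes not incident to $w_i$ has probability $1/m$.
\item For $1\le i\le m$, the subgraph $Q_i$ formed by $s$, $w_i$, and the spokes between them has weight $1/m$.
\item The rim has weight $1-1/m$, and the single vertex $t$ has weight $1/m$.
\end{itemize}
Every vertex has total weight one. At $s$, pair $Q_i$ with $D_i$ for all $i$. At $w_i$, pair $Q_i$ with $D_i$ and the rim with the other sets. At $t$, any coupling works because no rim edge is exposed. We obtain a local cover that separates $\{s,t\}$. Each spoke has deficit zero, and each of the $m+1$ rim edges has deficit $1/m$.

Fig.~\ref{fig:wheel} shows the smallest case. It already shows that the connectivity criterion of~\cite{Ando} does not extend to two-symbol keys by asking for two edge-disjoint paths.

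\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,dot/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[dot] (s) at (0,0) {$s$};
\node[dot] (a) at (3,1.1) {$w_1$};
\node[dot] (b) at (3,-1.1) {$w_2$};
\node[dot] (t) at (6,0) {$t$};
\draw[dashed] (s) to[bend left=10] (a);
\draw[dashed] (s) to[bend right=10] (a);
\draw[densely dotted] (s) to[bend left=10] (b);
\draw[densely dotted] (s) to[bend right=10] (b);
\draw (a)--(b) (a)--(t) (b)--(t);
\end{tikzpicture}
\caption{The wheel with $m=2$ and two spokes per bundle. Either the dashed pair or the dotted pair is exposed. Two edge-disjoint $s$--$t$ paths survive in each case, but every admissible KRP has rate at most $3/2$.}
\label{fig:wheel}
\end{figure}

\subsection{Replacing an Edge by a Network}
\begin{lemma}[Substitution]
\label{lem:sub}
Suppose that $G$ has a local cover separating $U$, with deficits $\gamma$, and that $e=xy$ lies in none of its wiretap sets. Suppose that $L$ shares with $G$ exactly the vertices $x,y$ and no edges, and has a local cover separating $\{x,y\}$, with deficits $\gamma'$. Then $(G-e)\cup L$ has a local cover separating $U$ with these properties:
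\begin{enumerate}[label=(\roman*)]
\item each wiretap set is the union of one set from each given cover;
\item edges of $G-e$ keep their deficits, and $f\in E(L)$ has deficit at most $\gamma_e\gamma'_f$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:sub} gives the proof.

Let $L_0$ be a single edge $st$. Cover it with the empty wiretap set and the two one-vertex subgraphs, each of weight one. Its deficit is one. For $k\ge1$, take the wheel with $2^k$ spokes per bundle and replace every rim edge by a copy of $L_{k-1}$. Call the result $L_k$. Applying Lemma~\ref{lem:sub} to the rim edges in turn, we find by induction a cover of $L_k$ that separates $\{s,t\}$ and has total deficit at most $(1+1/m)^k$.

Each wiretap set of this cover leaves $2^k$ edge-disjoint $s$--$t$ paths. Indeed, the $2^k$ spokes to some $w_i$ are unexposed. By induction, each of the two arcs of the rim from $w_i$ to $t$ carries $2^{k-1}$ unexposed edge-disjoint paths.

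Now join the terminals $u_1,\dots,u_r$ in a path, with $2^d$ parallel edges between consecutive terminals, and add an edge $e_0=u_1u_r$. Apply Lemma~\ref{lem:block} with this order. The cover separates $U$, and each wiretap set is one bundle of the path. The only nonzero deficit is $\gamma_{e_0}=1/(r-1)$. Substitute $L_d$ for $e_0$. Let $G_m$ be the resulting graph and $\Acal$ the family of wiretap sets of its cover.

Each $A\in\Acal$ breaks one of the $r$ connections around the ring and leaves at least $2^d\ge\lambda$ edge-disjoint paths in each of the others. Hence $\Acal\subseteq\Ucal_\lambda$. Theorem~\ref{thm:bound} gives
\begin{equation}
 C(G_m,U,\Acal)\le\frac{(1+1/m)^d}{r-1}.
 \label{eq:Gm}
\end{equation}

\subsection{Completion of the Proof}
Subdivide every edge of $G_m$ once to obtain a simple graph $\widetilde G$. Since $|E(L_k)|=(m+1)|E(L_{k-1})|+m2^k$, it has $O(m^d)$ vertices for fixed $r$ and $d$. We can therefore place it in $K_N$, with the correct terminals, for some $m$ of order $N^{1/d}$.

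A KRP on $K_N$ can be run on $G_m$. For each edge $e=xy$ with subdivision vertex $z$, let $x$ simulate $z$ and draw $R_{xz}$ privately. The key $R_e$ serves as $R_{zy}$. One vertex simulates all vertices outside $\widetilde G$. It also draws the keys of all edges outside $\widetilde G$ and announces them at the start.

For $A\in\Acal$, the eavesdropper's view is that of the wiretap set in $K_N$ consisting of all edges outside $\widetilde G$ and one half of each edge of $A$. This set leaves a subdivision of $G_m-A$ unexposed, so it belongs to $\Ucal_\lambda$. Thus $C(K_N,U,\Ucal_\lambda)\le C(G_m,U,\Acal)$, and \eqref{eq:Gm} proves Theorem~\ref{thm:lambda}.\hfill$\square$

\section{One Exposed Edge: A Loss of Exactly One Symbol}
\label{sec:single}
We now turn from the largest wiretap family to the family of single edges. Let $\Wcal$ consist of the nonempty vertex sets that do not contain all of $U$. A \emph{fractional partition} is a nonnegative weighting $\nu$ of $\Wcal$ in which every vertex has total weight one. The capacity without leakage is~\cite{CN04,PerfectPIN}
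\begin{equation}
 C_0=\min_\nu\Bigl(|E|-\sum_{W\in\Wcal}\nu(W)\,|E[W]|\Bigr).
 \label{eq:C0}
\end{equation}
The proofs below use \eqref{eq:C0} as the definition of $C_0$. A known exposed edge may cost very little. On a cycle of $r$ terminals, it lowers the capacity from $r/(r-1)$ to one. An unknown exposed edge always costs a full symbol.

\begin{theorem}
\label{thm:single}
Let $G$ be connected, and let $F$ be any finite field.
\begin{enumerate}[label=(\alph*)]
\item For every terminal set, $C(G,U,\Acal_1)=C_0-1$. Linear D1 codes with any terminal as source approach this rate.
\item Suppose that $U=V$, all widths are one, and $\ell\ge1$. A KRP of key length $\ell$ admissible for $\Acal_1$ exists if and only if $G$ has $\ell+1$ edge-disjoint spanning trees. The same holds for linear D1 SNC.
\end{enumerate}
\end{theorem}

\begin{lemma}[Choosing the exposed edge]
\label{lem:edge}
For every fractional partition $\nu$, there is a distribution $\mu$ on single edges that forms a local cover with the induced subgraphs $G[W]$, weighted by $\nu(W)$.
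\end{lemma}
\begin{proof}
Order the vertices as $v_1,\dots,v_N$ so that each $v_i$ with $i\ge2$ has an edge $e_i$ to an earlier vertex. Let $p_i$ be the total weight of the sets containing $v_1,\dots,v_i$. Then $p_1=1$ and $p_N=0$, so $\mu(e_i)=p_{i-1}-p_i$ is a probability distribution. Observe that $\mu(e_i)$ is the weight of the sets whose first missing vertex is $v_i$.

Let $D$ be a nonempty subset of $\{e_2,\dots,e_N\}$, and let $V(D)$ be its set of endpoints. We claim that
\begin{equation}
 \sum_{W\supseteq V(D)}\nu(W)\le1-\mu(D).
 \label{eq:hall}
\end{equation}
Let $v_k$ be the first vertex of $V(D)$. Classify the sets $W\supseteq V(D)$ by their first missing vertex $v_i$; necessarily $i\ne k$. Those with $i<k$ contain $v_k$ but not all of $v_1,\dots,v_k$. Their total weight is at most
\[
 1-p_k=\mu(e_2)+\dots+\mu(e_k).
\]
None of $e_2,\dots,e_k$ is in $D$, since each has an endpoint before $v_k$. For an index $i>k$ that occurs, the weight is at most $\mu(e_i)$. Here $v_i\notin V(D)$, so again $e_i\notin D$. Summing proves \eqref{eq:hall}.

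Fix a vertex $v$. An edge $e$ may be paired with a set $W\ni v$ when $e\notin E[W]$. The sets that may be paired with some edge of $D$ are those containing $v$ but not all of $V(D)$. By \eqref{eq:hall}, their weight is at least $\mu(D)$. This is the weighted Hall condition, so the max-flow min-cut theorem supplies the coupling at $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Every wiretap set in Lemma~\ref{lem:edge} has one edge. For width $n$, Theorem~\ref{thm:bound} therefore gives
\begin{equation}
 \ell\le n\Bigl(|E|-1-\sum_W\nu(W)\,|E[W]|\Bigr)
 \label{eq:single}
\end{equation}
for every fractional partition $\nu$. This is the converse in (a). Appendix~\ref{app:code} constructs the codes, and Lemma~\ref{lem:otp} converts them to KRP.

For (b), take a partition of $V$ into $p\ge2$ parts with $\kappa$ crossing edges. Give weight $1/(p-1)$ to the complement of each part. An edge inside a part lies in $p-1$ complements, and a crossing edge lies in $p-2$. Thus \eqref{eq:single} becomes $\kappa\ge(\ell+1)(p-1)$. By the theorem of Tutte and Nash-Williams~\cite{Tutte,NW}, this inequality for all partitions is equivalent to the existence of $\ell+1$ edge-disjoint spanning trees.

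Conversely, given such trees, the source draws a uniform symbol $Z$. It forwards $Z$ along one tree, and the $i$th message symbol plus $Z$ along the $i$th of the other trees. Every vertex decodes, and the symbol on any one edge is independent of the message.
\end{proof}

The two multi-terminal protocols of~\cite{Ando} are now seen to have optimal rate, even among nonlinear protocols with long link keys. For $K_4$ with four terminals, $C_0=2$, and their wiretap family contains $\Acal_1$. For the doubled triangle, regard each parallel pair as one edge of width $2n$; then \eqref{eq:region} gives $2\ell\le2n$.

The loss of one symbol per exposed edge does not continue beyond the first edge in general. On $K_4$ with four terminals, $C_0-2=0$. Two edges cannot disconnect this graph, however, so Corollary~\ref{cor:oneshot} gives rate $1/3$ against any two edges.

\section{Conclusion}
We determined which group keys can be generated so that each stays secret whenever its group stays connected. In every block, all requests draw on one budget, equal to the shortest link key there. A key symbol for a group that attaches at $r$ vertices uses $r-1$ units of it. Linear SNC attains every feasible tuple, so the known separations between KRP and SNC do not occur under universal secrecy. Requiring a fixed number of surviving paths does not change the limiting rate on complete graphs. The same entropy inequality gives the exact capacity with unit-rate links and one unknown exposed edge.

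We do not claim that the local-coupling bound is tight for every wiretap family. We have not determined the capacity for two or more arbitrary exposed edges, the capacity for one exposed edge with unequal widths, or the universal region when relay vertices are compromised.

\appendices
\section{Proof of the Substitution Lemma}
\label{app:sub}
Let $(\mu,\nu)$ and $(\mu',\nu')$ be the covers of $G$ and $L$. Since $e$ is never exposed, we may add it to every subgraph of the first cover that contains both $x$ and $y$. This preserves the couplings and the other deficits, and cannot increase $\gamma_e$. Write $\theta$ for the resulting deficit of $e$.

The \emph{type} of a subgraph is the intersection of its vertex set with $\{x,y\}$. Under $\nu$, type $\{x,y\}$ has total weight $1-\theta$, and each of the types $\{x\}$ and $\{y\}$ has total weight $\theta$. Under $\nu'$, type $\{x,y\}$ does not occur, and each of $\{x\}$ and $\{y\}$ has total weight one.

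The new wiretap set is $A\cup A'$, with $A\sim\mu$ and $A'\sim\mu'$ independent. The new subgraphs are as follows, where $J$ and $J'$ range over the two covers.
\begin{enumerate}
\item If $J$ has empty type, take $J$ with weight $\nu(J)$.
\item If $J$ and $J'$ have the same one-element type, take $J\cup J'$ with weight $\nu(J)\nu'(J')$.
\item If $J$ has type $\{x,y\}$, take $(J-e)\cup(L-A')$ with weight $\nu(J)\mu'(A')$, for each $A'$.
\item If $J'$ has empty type, take $J'$ with weight $\theta\nu'(J')$.
\end{enumerate}
Each new subgraph meets $V(G)$ in the empty set or in some $V(J)$, so none contains $U$. We now describe the couplings. Their marginals also show that every vertex has total weight one.

\paragraph{A vertex of $G$}
For $v\in V(G)$, draw $(A,J)$ from the coupling at $v$. If $J$ has type $\{z\}$, draw $(A',J')$ from the coupling at $z$ in $L$ and use rule 2. Otherwise draw $A'\sim\mu'$ and use rule 1 or 3. In all cases, $A'$ has conditional distribution $\mu'$ given $(A,J)$. The output runs over the new subgraphs containing $v$ with exactly their weights, and it avoids $A\cup A'$.

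\paragraph{An interior vertex of $L$}
For $v\in V(L)\setminus\{x,y\}$, first draw $(A',J')$ from the coupling at $v$. Put $z=y$ if $y\in V(J')$, and $z=x$ otherwise. Then draw $(A,J)$ from the coupling at $z$ in $G$. For either value of $z$, the set $A$ has distribution $\mu$, so it is independent of $A'$.

If $J$ has type $\{x,y\}$, output $(J-e)\cup(L-A')$. Such a $J$ has probability $\nu(J)$ for either value of $z$, so the pair $(J,A')$ has probability $\nu(J)\mu'(A')$, as in rule 3. Otherwise $J$ has type $\{z\}$. If $J'$ also has type $\{z\}$, output $J\cup J'$; this pair has probability $\nu(J)\nu'(J')$, as in rule 2. If $J'$ has empty type, output $J'$; this occurs with probability $\theta\nu'(J')$, as in rule 4. These are all the new subgraphs containing $v$, and each output avoids $A\cup A'$.

\paragraph{Deficits}
An edge of $G-e$ keeps its exposure probability and its total weight. An edge $f$ of $L$ is unexposed with probability $\mu'\{f\notin A'\}$. Its total weight is
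\[
 (1-\theta)\,\mu'\{f\notin A'\}+\theta\sum_{J':\,f\in E(J')}\nu'(J'),
\]
where the first term comes from rule 3 and the second from rules 2 and 4. Its deficit is therefore $\theta\gamma'_f\le\gamma_e\gamma'_f$.\hfill$\square$

\section{Linear Codes Against One Exposed Edge}
\label{app:code}
We orient the network so that it supports multicast at rate $C_0$, and then apply a secure multicast code. The relation between $C_0$ and undirected multicast is due to Chan~\cite{Chan}; we include a short proof of the orientation that we need. Assume $C_0>1$, since otherwise there is nothing to construct, and fix a source $s\in U$.

\paragraph{The orientation}
By linear programming duality, $|E|-C_0$ is the minimum of $\rho(V)$ over vectors $\rho\in\mathbb R^V$ with $\rho(W)\ge|E[W]|$ for all $W\in\Wcal$. Here $\rho(W)=\sum_{v\in W}\rho_v$. Choose a rational minimizer. The singleton constraints give $\rho\ge0$.

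For every $Z\subseteq V$, the value $\rho(Z)$ is at most the number of edges meeting $Z$. Otherwise, assign each such edge to an endpoint in $Z$, and replace $\rho_v$ for $v\in Z$ by the number of edges assigned to $v$. This lowers $\rho(V)$. It preserves the constraint for each $W\in\Wcal$: the old values on $W\setminus Z$ account for $E[W\setminus Z]$, and the new values on $W\cap Z$ account for the other edges of $E[W]$. This contradicts minimality.

Put $o_s=\rho_s+C_0$ and $o_v=\rho_v$ for $v\ne s$. Then $o(V)=|E|$ and $o(W)\ge|E[W]|$ for every $W$. If $s\notin W$, this follows from the constraints. If $s\in W$, it follows from the preceding paragraph with $Z=V\setminus W$.

Choose a positive integer $a$ such that all $ao_v$ and $h=aC_0$ are integers, and replace each edge by $a$ copies. By Hall's theorem, the copies can be oriented so that $v$ has outdegree $ao_v$. If $s\in W\in\Wcal$, the number of arcs leaving $W$ is
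\[
 a\bigl(o(W)-|E[W]|\bigr)\ge aC_0=h.
\]
By Menger's theorem, there are $h$ arc-disjoint paths from $s$ to each other terminal.

\paragraph{The code}
We use the following result of Cai and Yeung~\cite{CaiYeung}. Suppose an acyclic network with unit arcs has $h'$ arc-disjoint paths from its source to each receiver, and let $w<h'$. Over every sufficiently large finite field, there is a linear code, with randomness only at the source, that multicasts $h'-w$ symbols with perfect secrecy against any $w$ arcs.

For a large integer $T$, form an acyclic network on the vertices $(v,\tau)$, $0\le\tau\le T+|V|$. For each $\tau\ge1$, every arc $v\to v'$ gives an arc $(v,\tau-1)\to(v',\tau)$. Local storage is represented by $Th$ parallel arcs $(v,\tau-1)\to(v,\tau)$. Starting the $h$ paths at each of the times $0,\dots,T-1$ gives $Th$ arc-disjoint paths from $(s,0)$ to the last copy of each other terminal.

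One physical edge corresponds to $w=a(T+|V|)$ arcs, and $w<Th$ for large $T$. Apply the cited result with $h'=Th$ over an extension of $F$ of sufficiently large degree $k$. Writing its symbols in a basis over $F$ gives a linear D1 code admissible for $\Acal_1$, with width $kw$ and message length $k(Th-w)$. Its rate is
\[
 \frac{Th-w}{w}=\frac{T}{T+|V|}\,C_0-1,
\]
which tends to $C_0-1$.\hfill$\square$

\end{document}
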